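# Sharp dependence on the tree in the error of rank-adaptive tree tensor network integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-adaptive tree tensor network integrator of Ceruti, Lubich and Sulz has an error bound $c_0\delta+c_1\varepsilon+c_2h+c_3\vartheta/h$ whose constants depend on the tree in an unspecified way. This dependence is studied for bounded Lipschitz right-hand sides and exactly solved substeps. On a tree with $d$ leaves one can take $c_0,c_1=O(1)$, $c_2=O(\sqrt d)$ and $c_3=O(\kappa)$. Here $\kappa$ is given by a recursion over the tree; it is of order $\sqrt d$ for balanced binary trees and of order $d$ for tensor trains. Examples that depend on the step size and the tolerance show that, for $d\ge3$, the order $\sqrt d$ is optimal on every tree and the order $\kappa$ is optimal on every binary tree. On binary trees, the worst error of the rank truncation, over tensors of norm one and all mode dimensions, is $\kappa\vartheta$ up to $(\sqrt2+o(1))\vartheta$ as $\vartheta\to0$. In particular, the linear growth of the truncation error with $d$ does occur for tensor trains, and it does not occur for balanced trees.

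## 1. Introduction

Tree tensor networks (TTNs) store a tensor of order $d$ in small factors attached to the vertices of a tree with $d$ leaves. They are used to solve differential equations

$$\dot A(t)=F(t,A(t)),\qquad A(0)=A^0\in\mathbb C^{n_1\times\dots\times n_d},\tag{1.1}$$

when $d$ is large. It therefore matters how the error of a TTN integrator grows with $d$, and whether the shape of the tree plays a role.

Error bounds that are robust to small singular values go back to Kieri, Lubich and Walach [13] and were carried over to TTNs in [6]. Ceruti, Lubich and Sulz [5] extended the rank-adaptive basis-update & Galerkin (BUG) integrator of [3] to TTNs and stated the bound

$$\|Y^k-A(t_k)\|\le c_0\delta+c_1\varepsilon+c_2h+c_3\vartheta/h .\tag{1.2}$$

Here $\delta$ is the initial error, $\varepsilon$ bounds the normal component of $F$, $h$ is the step size and $\vartheta$ is the truncation tolerance. The constants depend on the tree. Related bounds have since been given for a parallel integrator [4], for matrix product states [10], and for second-order methods [15]. To our knowledge, neither the growth of the constants with the tree nor lower bounds for them have been established.

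Two observations in [5] suggest that (1.2) might be improved. First, the error bound for the truncation algorithm [5, Theorem A.1] is linear in $d$, whereas the hierarchical SVD has a bound of order $\sqrt d$ [11, 12]. Second, the time discretization error behaved like $h^2$ in experiments; see also [2].

We show how far (1.2) can be improved. Define

$$\kappa_l=0\quad\text{for a leaf } l,\qquad \kappa_\tau=\Big(\sum_{i=1}^m(1+\kappa_{\tau_i})^2\Big)^{1/2}\quad\text{for }\tau=(\tau_1,\dots,\tau_m),\tag{1.3}$$

and let $\kappa$ be the value for the full tree. For $F$ and its Lipschitz constant bounded by one, $\|Y^0\|\le1$, times up to one and exactly solved substeps, we prove

$$\|Y^k-A(t_k)\|\le C\,\big(\delta+\varepsilon+\sqrt d\,h+\kappa\,\vartheta/h\big)$$

with an absolute constant $C$. For $d\ge3$, the factor $\sqrt d$ cannot be lowered on any tree, and $\kappa$ cannot be lowered on any binary tree, except by absolute factors.

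The lower bound for truncation rests on the following effect. Below the root, the algorithm of [5] weights all retained basis vectors equally. A component of negligible size can then tilt the subspace chosen for the dominant component. A sequence of slightly tilted projections drags the tensor along with almost no loss of norm, as in the inverse quantum Zeno effect [1]. It is known that truncation away from the orthogonality centre is not optimal [7, 19]. What is determined here is the size of the loss for this algorithm on a given tree.

The closest lower bounds known to us concern other algorithms. Fahrbach and Ghadiri [8] proved that the quasi-optimality constant of the higher-order SVD is tight. Zhang [18] excluded robust second order for the Strang projector-splitting integrator, also by a family of equations that depends on the step size.

Section 2 recalls the integrator in terms of subspaces.

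In Section 3 we bound the truncation error by $\kappa\vartheta$ for tensors of norm one. We also give a tensor train of rank at most three on which the linear growth is visible.

In Section 4 we prove the error bound with explicit constants. The proof does not use the error bounds of [3, 5, 6].

Section 5 constructs an equation with $\varepsilon=0$ and without small singular values for which the error is of size $\min(1,\sqrt d\,h)$.

Section 6 gives the lower bound for the truncation error and shows that it can recur, coherently, in every time step.

Section 7 draws the conclusions for (1.2). The Appendix contains a Lipschitz estimate needed in Section 5.

## 2. Recap: the rank-adaptive TTN integrator

### 2.1. Trees and minimal subspaces

We use the trees of [5]. A tree is a leaf or a tuple $\tau=(\tau_1,\dots,\tau_m)$ of $m\ge2$ trees with disjoint sets of leaves. Subtrees are identified with vertices, and $\sigma<\tau$ means that $\sigma$ is a proper subtree of $\tau$. The full tree $\bar\tau$ has $d$ leaves and hence at most $2d-2$ proper subtrees.

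Let $\mathcal H_\tau$ be the tensor product of the spaces $\mathcal H_l=\mathbb C^{n_l}$ over the leaves of $\tau$, and let $\mathcal H_\tau'$ be the product over the remaining leaves. Operators on $\mathcal H_\tau$ are extended by the identity to $\mathcal H=\mathcal H_{\bar\tau}$. Norms of tensors are Euclidean, and inner products are antilinear in the first argument.

For $Y\in\mathcal H$, let $\mathcal U_\tau(Y)\subset\mathcal H_\tau$ and $\mathcal V_\tau(Y)\subset\mathcal H'_\tau$ be the smallest subspaces with $Y\in\mathcal U_\tau\otimes\mathcal V_\tau$. Their dimensions form the tree rank of $Y$. Minimality gives

$$\mathcal U_\tau\subset\bigotimes_i\mathcal U_{\tau_i},\qquad \mathcal V_{\tau_i}\subset\bigotimes_{j\ne i}\mathcal U_{\tau_j}\otimes\mathcal V_\tau .\tag{2.1}$$

Tensors of a fixed tree rank form a manifold. Its tangent space at $Y$ is spanned by the variations of the individual factors [9, 17], that is, by the spaces $\mathcal H_l\otimes\mathcal V_l$ for the leaves and $\bigotimes_i\mathcal U_{\tau_i}\otimes\mathcal V_\tau$ for the inner vertices.

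### 2.2. The rank-augmenting step

Every step starts from a nonzero tensor $Y^0$ in an orthonormal representation of full tree rank. Write $\mathcal U_\tau,\mathcal V_\tau$ for its minimal subspaces. The prolongations of [5] from $\tau$ to the root compose to an isometry onto $\mathcal H_\tau\otimes\mathcal V_\tau$. Algorithms 4–6 of [5] therefore read as follows.

From the leaves to the root, set

$$\mathcal G_l=\mathcal H_l\otimes\mathcal V_l,\qquad \mathcal G_\tau=\bigotimes_i\widehat{\mathcal U}_{\tau_i}\otimes\mathcal V_\tau ,$$

and let $G_\tau$ be the orthogonal projection onto $\mathcal G_\tau$. Solve

$$\dot Z_\tau=G_\tau F(t,Z_\tau),\quad Z_\tau(t_0)=Y^0,\qquad\text{and set}\qquad \widehat{\mathcal U}_\tau=\mathcal U_\tau+\mathcal U_\tau(Z_\tau(t_1)).\tag{2.2}$$

The result is $\widehat Y^1=Z_{\bar\tau}(t_1)$. By induction, $\mathcal U_\tau\subset\widehat{\mathcal U}_\tau\subset\bigotimes_i\widehat{\mathcal U}_{\tau_i}$ and $Y^0\in\mathcal G_\tau$.

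As in the analysis of [5], the equations (2.2) are solved exactly. The bases span exactly the stated spaces, and no maximal rank is imposed.

### 2.3. Rank truncation

Algorithm 7 of [5], applied to $\widehat X$, selects subspaces $\mathcal W_\tau\subset\mathcal H_\tau$ with orthogonal projections $P_\tau$, from the root to the leaves.

For a direct subtree $\tau_i$ of $\tau$, let $R_{\tau_i}$ be the partial trace onto $\mathcal H_{\tau_i}$ of $\widehat X\widehat X^*$ if $\tau=\bar\tau$, and of $P_\tau$ otherwise. Its nonzero eigenvalues are the squares of the nonzero singular values of the $i$th matricization of the current connection tensor. The space $\mathcal W_{\tau_i}$ is spanned by the fewest leading eigenvectors for which the remaining eigenvalues sum to at most $\vartheta^2$. Hence

$$\|(I-P_{\tau_i})\widehat X\|\le\vartheta\quad(\tau=\bar\tau),\qquad \|(I-P_{\tau_i})P_\tau\|_2\le\vartheta\quad(\tau<\bar\tau).\tag{2.3}$$

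The output is

$$\Theta(\widehat X)=T_{\bar\tau}\widehat X,\qquad T_l=I,\quad T_\tau=\bigotimes_iT_{\tau_i}P_{\tau_i}.$$

Projections belonging to disjoint subtrees commute. Thus $T_\tau$ applies all $P_\sigma$ with $\sigma<\tau$, in any order in which parents precede their children. A full step of the integrator is $Y^1=\Theta(\widehat Y^1)$.

### 2.4. Assumptions

Let $t_k=kh$, and let $\mathcal M^k$ be the manifold of tensors with the tree rank of $Y^k$.

1. $F$ is continuous, bounded by $B$, and Lipschitz in $Y$ with constant $L$.
2. $F(t,Y)$ is within distance $\varepsilon$ of the tangent space $T_Y\mathcal M^k$ for $t\in[t_k,t_{k+1}]$ and $Y\in\mathcal M^k$.
3. $\|Y^0-A^0\|\le\delta$.

In [5], the second condition is required in a ball. Our upper bound uses it only at $Y=Y^k$, and our examples satisfy it on all of $\mathcal M^k$.

## 3. Rank truncation error

### 3.1. The constant $\kappa$

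Expanding the square in (1.3) gives, by induction,

$$\kappa_\tau^2=\sum_{\sigma<\tau}(1+2\kappa_\sigma).\tag{3.1}$$

The recursion yields the following values.

| tree | $\kappa$ |
|---|---|
| height one (Tucker) | $\sqrt d$ |
| balanced binary, $d=2^p$ | $(2+\sqrt2)(\sqrt d-1)$ |
| binary of maximal height (tensor train) | between $d-1$ and $d+\frac12\ln d$ |

For the last line, note that adding a leaf replaces $\kappa$ by $(1+(1+\kappa)^2)^{1/2}$, which lies between $1+\kappa$ and $1+\kappa+\frac1{2(1+\kappa)}$. The constant $(2+\sqrt2)\sqrt d$ also occurs in the level-by-level analysis of a sequential truncation in [11].

For the lower bounds we need, with $\bar\tau=(\tau_1,\dots,\tau_m)$,

$$\kappa^-=\Big(\sum_{i=1}^m\kappa_{\tau_i}^2\Big)^{1/2},\qquad \kappa-\sqrt m\le\kappa^-\le\kappa .\tag{3.2}$$

For a binary tree with $d\ge3$ we have $\kappa^-\ge\sqrt2$, and so $\kappa^-\ge\kappa/2$.

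### 3.2. Upper bound

**Theorem 3.1 (Rank truncation error).** *For every tree, every tensor $\widehat X$ and every $\vartheta\ge0$,*

$$\|\Theta(\widehat X)-\widehat X\|\le\kappa\,\vartheta\,\max(1,\|\widehat X\|).$$

*Proof.* Let $x$ be a unit vector in $\mathcal W_\tau$ if $\tau<\bar\tau$, and $x=\widehat X$ if $\tau=\bar\tau$. Put $\mu=\max(1,\|x\|)$. We show $\|x-T_\tau x\|\le\kappa_\tau\mu\vartheta$ by induction over the height of $\tau$. For a leaf there is nothing to prove.

List the vertices below $\tau$ in depth-first order as $\sigma_1,\dots,\sigma_J$, and put

$$x_0=x,\qquad x_j=P_{\sigma_j}x_{j-1},\qquad e_j=x_{j-1}-x_j .$$

Then $x_J=T_\tau x$. Fix $j$ and write $\sigma=\sigma_j$. The vertices listed between the parent of $\sigma$ and $\sigma$ are disjoint from $\sigma$, so their projections commute with $P_\sigma$. Therefore (2.3) gives $\|e_j\|\le\mu\vartheta$.

In the list, $\sigma$ is followed first by its descendants and then by vertices disjoint from it. Hence $x_J=ST_\sigma P_\sigma x_{j-1}$ with a contraction $S$ that commutes with $P_\sigma$. By the induction hypothesis,

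$$\|(I-P_\sigma)x_J\|\le\|(I-P_\sigma)(T_\sigma-I)P_\sigma\|_2\,\|x\|\le\kappa_\sigma\mu\vartheta .$$

Since $P_\sigma e_j=0$, we have $\langle e_j,x_j\rangle=0$ and $|\langle e_j,x_J\rangle|\le\kappa_\sigma\mu^2\vartheta^2$. It follows that

$$\|x-x_J\|^2=\sum_j\Big(\|e_j\|^2+2\operatorname{Re}\langle e_j,x_j-x_J\rangle\Big)\le\mu^2\vartheta^2\sum_{\sigma<\tau}(1+2\kappa_\sigma).$$

By (3.1), this is the claim. ∎

### 3.3. An example with tensor trains

The following example shows the mechanism with mode dimension two and for explicit tolerances. The tree is $\tau^{(1)}$, where $\tau^{(j)}=(j,\tau^{(j+1)})$ and $\tau^{(d)}=d$.

**Proposition 3.2.** *Let $d\ge3$, $0<\vartheta\le1/4$ and $(d-2)\vartheta\le\pi$. There is a tensor $\widehat X\in(\mathbb C^2)^{\otimes d}$ of norm one and of ranks at most three, at distance $2\vartheta$ from a tensor of rank one, such that*

$$\|\Theta(\widehat X)-\widehat X\|\ge\sqrt{1-4\vartheta^2}\;\sin\big((d-2)\vartheta/4\big).$$

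For $d\ge15$ and $\vartheta=\pi/(d-2)$ the error exceeds $3/5$, although a tensor of rank one has error $O(1/d)$.

*Proof.* Let $p(\phi)=\cos\phi\,e_0+\sin\phi\,e_1$ and $m_j(\phi)=e_0^{\otimes(d-j)}\otimes p(\phi)$. The matrix $p(0)p(0)^*+\frac12p(\vartheta)p(\vartheta)^*$ has determinant $\frac12\sin^2\vartheta$ and largest eigenvalue at least one. Its smaller eigenvalue is thus at most $\vartheta^2$.

Its leading eigenvector is $p(\eta)$, where $0\le\eta\le\vartheta/2$ and $\sin2\eta=\frac12\sin2(\vartheta-\eta)$. Using $\frac23y\le\sin y\le y$ on $[0,1]$, we obtain $\eta\ge\vartheta/4$.

Put $\phi_j=(j-2)\eta$ for $2\le j\le d-1$, and

$$w_{d-1}=e_1\otimes p(\phi_{d-1}+\vartheta),\qquad w_j=\tfrac1{\sqrt2}\big(e_1\otimes m_{j+1}(\phi_j+\vartheta)+e_0\otimes w_{j+1}\big)\quad(2\le j\le d-2).$$

Each $w_j$ is a unit vector orthogonal to all $m_j(\phi)$. We take

$$\widehat X=\alpha\,m_1(0)+2\vartheta\,e_1\otimes w_2,\qquad\alpha=\sqrt{1-4\vartheta^2}.$$

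For $2\le j<d$, the space $\mathcal U_{\tau^{(j)}}(\widehat X)$ lies in the span of $w_j$ and the plane of the $m_j(\phi)$. So the ranks are at most three.

At the root both singular values exceed $\vartheta$. Hence $\mathcal W_{\tau^{(j)}}=\operatorname{span}\{m_j(\phi_j),w_j\}$ holds for $j=2$. If it holds for some $j\le d-2$, then, with $m=m_{j+1}$,

$$R_{\tau^{(j+1)}}=m(\phi_j)m(\phi_j)^*+\tfrac12m(\phi_j+\vartheta)m(\phi_j+\vartheta)^*+\tfrac12w_{j+1}w_{j+1}^* .$$

Of the three nonzero eigenvalues, exactly the smallest is discarded, and the formula follows for $j+1$.

At the last leaf, $p(\phi_{d-1})$ and $p(\phi_{d-1}+\vartheta)$ both have weight one. The smaller eigenvalue is again at most $\vartheta^2$. So $\mathcal W_d$ is spanned by $p(\phi_d)$, where $\phi_d=(d-3)\eta+\vartheta/2$ lies between $(d-2)\vartheta/4$ and $\pi/2$. The output lies in the range of $P_d$, and therefore the error is at least $\|(I-P_d)\widehat X\|\ge\alpha\sin\phi_d$. ∎

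## 4. Robust error bound with explicit constants

**Theorem 4.1 (Error bound).** *Under assumptions 1–3, for every tree, every $h>0$ and every $\vartheta\ge0$,*

$$\|Y^k-A(t_k)\|\le e^{Lt_k}\Big(\delta+t_k\,\varepsilon+\sqrt{3d/2}\;LB\,t_k\,h+\mu\,\kappa\,t_k\,\vartheta/h\Big),$$

*where $\mu=\max(1,\|Y^0\|+Bt_k)$.*

The proof uses a version, for augmented bases, of the orthogonal decomposition of the tangent space in [17]. For $\tau<\bar\tau$, let $\mathcal D_\tau$ be the orthogonal complement of $\widehat{\mathcal U}_\tau\otimes\mathcal V_\tau$ in $\mathcal G_\tau$, and let $D_\tau$ be the orthogonal projection onto it.

**Lemma 4.2.** *The spaces $\mathcal G_{\bar\tau}$ and $\mathcal D_\tau$ $(\tau<\bar\tau)$ are mutually orthogonal, and their sum contains $T_{Y^0}\mathcal M^0$.*

*Proof.* We have $\mathcal D_\sigma\subset\widehat{\mathcal U}_\sigma^\perp\otimes\mathcal H_\sigma'$. On the other hand, $\mathcal G_\tau\subset\widehat{\mathcal U}_\sigma\otimes\mathcal H'_\sigma$ in two cases. If $\sigma<\tau$, this holds because the augmented spaces are nested. If $\sigma$ and $\tau$ are disjoint, it holds because $\mathcal H_\tau\otimes\mathcal V_\tau\subset\mathcal U_\sigma\otimes\mathcal H_\sigma'$. This proves the orthogonality.

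By (2.1), $\widehat{\mathcal U}_{\tau_i}\otimes\mathcal V_{\tau_i}\subset\mathcal G_\tau$, and hence $\mathcal G_{\tau_i}\subset\mathcal D_{\tau_i}+\mathcal G_\tau$. By induction from the root, the sum contains every $\mathcal G_\tau$. Each of the spaces that span the tangent space lies in some $\mathcal G_\tau$. ∎

*Proof of Theorem 4.1.* Consider a step from $Y^0$, and let $f=h^{-1}\int_{t_0}^{t_1}F(t,Y^0)\,dt$. This tensor is within $\varepsilon$ of the tangent space. Since $\|Z_\tau(t)-Y^0\|\le B(t-t_0)$,

$$\|Z_\tau(t_1)-Y^0-hG_\tau f\|\le\tfrac12LBh^2 .\tag{4.1}$$

For $\tau<\bar\tau$, both $Z_\tau(t_1)$ and $Y^0$ lie in $\widehat{\mathcal U}_\tau\otimes\mathcal V_\tau$. Applying $D_\tau$ in (4.1) gives $\|D_\tau f\|\le\frac12LBh$. By Lemma 4.2,

$$\|f-G_{\bar\tau}f\|^2\le\varepsilon^2+\sum_{\tau<\bar\tau}\|D_\tau f\|^2\le\varepsilon^2+\tfrac{d-1}2(LBh)^2 .$$

The exact solution $\widetilde A$ with $\widetilde A(t_0)=Y^0$ satisfies $\|\widetilde A(t_1)-Y^0-hf\|\le\frac12LBh^2$. Together with (4.1) at the root, this yields

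$$\|\widehat Y^1-\widetilde A(t_1)\|\le h\varepsilon+\Big(1+\sqrt{\tfrac{d-1}2}\Big)LBh^2\le h\varepsilon+\sqrt{3d/2}\;LBh^2 .$$

The same holds in every step. Truncation does not increase the norm, so $\|\widehat Y^j\|\le\|Y^0\|+Bt_j$. By Theorem 3.1, each truncation adds at most $\mu\kappa\vartheta$ to the local error. The exact flow amplifies errors by at most $e^{Lt}$, and summing over the steps gives the result. ∎

## 5. Lower bound for the step size term

The proof above adds one error of size $LBh^2$ per vertex, in quadrature. We now show that all leaves but one can contribute such an error simultaneously.

**Theorem 5.1 (Step size term).** *There is an absolute constant $c>0$ with the following property. For every tree with $d\ge3$ leaves and every $0<h\le1$, there are an autonomous function $F$, with mode dimensions at most four, and a starting tensor of norm one, such that assumptions 1–3 hold with $L=B=1$ and $\varepsilon=\delta=0$, and*

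$$\|Y^k-A(t_k)\|\ge c\,t_k\min(1,\sqrt d\,h)\qquad\text{for } t_k\le1\text{ and all }0\le\vartheta\le2/5 .$$

*The exact and numerical solutions have ranks at most three, and the nonzero singular values of their matricizations along the tree exceed $2/5$.*

Thus a number of steps of order $\sqrt d$ is necessary in the worst case, even for this well-conditioned class.

In the example, the exact solution slowly rotates the leaf subspaces. Each leaf equation in (2.2) departs from the exact trajectory in a direction of its own, and along that direction $F$ cancels the rotation. Here and in Section 6 we use

$$y^2\big(1-y^2/4\big)\le2-2\prod_l\cos\phi_l\le y^2\qquad\text{for }y^2=\sum_l\phi_l^2\le1,\tag{5.1}$$

which follows from $1-\phi^2/2\le\cos\phi\le e^{-\phi^2/2}$.

*Proof.* It suffices to construct, for $h\le1/4$, an example with $L,B\le C_0$, where $C_0\ge4$ is absolute. Dividing $F$ by $C_0$ and multiplying $h$ and $t$ by $C_0$ then gives the theorem.

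(i) *Construction.* Number the leaves $0,\dots,n$ with $n=d-1$. If some leaf is a child of the root, let leaf $0$ be such a leaf. Take $\mathcal H_0=\mathbb C^3$ and $\mathcal H_l=\mathbb C^2\otimes\mathbb C^2$ for $l\ge1$. We call the two factors of $\mathcal H_l$ the spin and the flag.

For $g=0,1,2$ put $\gamma_g=2\pi g/3$ and

$$\chi_g=(\cos\gamma_g,\sin\gamma_g)^\top,\qquad \chi_g^\perp=(-\sin\gamma_g,\cos\gamma_g)^\top,\qquad \xi_g=e_g\otimes(\chi_g\otimes e_0)^{\otimes n}.$$

Let $\Gamma_0$ be the orthogonal projection onto the span of the tensors that have, for some $g$, leaf $0$ equal to $e_g$, all spins equal to $\chi_g$, and arbitrary flags. Define $\Gamma_l$ in the same way, with $\chi_g^\perp$ in place of $\chi_g$ at spin $l$. The ranges of $\Gamma_0,\dots,\Gamma_n$ are mutually orthogonal.

Let $\Omega=\mathrm i\,e_0e_0^*$ act on leaf $0$, let $E_l=e_0e_0^*$ act on spin $l$, and let $J_l=e_1e_0^*-e_0e_1^*$ act on flag $l$. Define

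$$\widetilde F(Y)=\Omega Y+\sum_{l=1}^n\big(a-b\,\nu_l(Y)\big)J_lY,\qquad \nu_l(Y)=\operatorname{Im}\langle\Gamma_lE_l\Gamma_0Y,Y\rangle,$$

with

$$a=\tfrac14\min(h,n^{-1/2}),\qquad b=ah\Big/\int_0^h\tfrac18\sin(2s/3)\,ds .$$

The integral is at least $h^2/32$, so $b\le8$. The tensor $\widetilde F(Y)$ is a sum of operators on single leaves applied to $Y$. It is therefore tangent to every manifold of fixed tree rank through $Y$.

Put

$$Y(t)=3^{-1/2}\,e^{t\Omega}(\xi_0+\xi_1+\xi_2),\qquad A^0=Y^0=Y(0).$$

Let $\mathcal R$ be the set of tensors with $\dim\mathcal U_l\le2$ for all $l\ge1$. Let $\mathcal N$ consist of the tensors in $\mathcal R$ at distance at most $1/3$ from the orbit $\{Y(t):t\in\mathbb R\}$. By Lemma A.1, $\widetilde F$ is bounded and Lipschitz on $\mathcal N$ with absolute constants.

Multiply $\widetilde F$ by a piecewise linear function of the distance to the orbit that equals $1$ up to $1/4$ and $0$ from $1/3$ on. The product is bounded and Lipschitz on $\mathcal R$ with absolute constants. By Kirszbraun's theorem [14], a Lipschitz map defined on a subset of a Euclidean space, with values in a Euclidean space, extends to the whole space with the same constant. We extend the product and then project onto a ball that contains its values on $\mathcal R$. This defines $F$.

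Assumption 1 holds with absolute constants. Assumption 2 holds with $\varepsilon=0$ on every fixed-rank manifold contained in $\mathcal R$. All trajectories used below lie in $\mathcal R$ within distance $1/4$ of the orbit, where $F=\widetilde F$.

(ii) *Ranks.* For a set of leaves, consider the Gram matrix of the corresponding factors of $\xi_0,\xi_1,\xi_2$. It is the identity if the set contains leaf $0$. Otherwise its off-diagonal entries are $(-1/2)^j$, where $j$ is the size of the set. Its smallest eigenvalue is therefore at least $3/4$, unless the set is a single leaf $l\ge1$.

By the choice of leaf $0$, the complement of a subtree is never such a single leaf. Hence, for every $\tau<\bar\tau$ other than a leaf $l\ge1$, the spaces $\mathcal U_\tau(Y(t))$ and $\mathcal V_\tau(Y(t))$ are spanned by the factors of the $\xi_g$. The three squared singular values are at least $\frac13(\frac34)^2=\frac3{16}$.

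For a leaf $l\ge1$, let $\omega_g$ be the unit vector obtained from $e^{t\Omega}\xi_g$ by omitting the $l$th factor. Then

$$Y(t)=\tfrac1{\sqrt2}\big((e_0\otimes e_0)\otimes v_0+(e_1\otimes e_0)\otimes v_1\big),$$

where $v_0=\sqrt{2/3}\sum_g\cos\gamma_g\,\omega_g$ and $v_1=\sqrt{2/3}\sum_g\sin\gamma_g\,\omega_g$ are orthonormal. So $\mathcal U_l=\mathbb C^2\otimes e_0$, and both singular values equal $1/\sqrt2$.

(iii) *The leaf equations.* Suppose $Y^k=Y(t_k)$, and let $l\ge1$. The compression of $\Omega$ to $\mathcal V_l=\operatorname{span}\{v_0,v_1\}$ is $\frac{2\mathrm i}3v_0v_0^*$. Moreover, $G_lJ_j$ vanishes on $\mathcal G_l$ for $j\ne l$. Hence (2.2) is solved by

$$Z_l(t_k+s)=e^{\theta(s)J_l}\,e^{2\mathrm isE_l/3}\,Y^k,\qquad\dot\theta=a-b\,\nu_l(Z_l),\quad\theta(0)=0 .$$

The value $\nu_l(Z_l)$ does not depend on $\theta$. With $w=e^{2\mathrm is/3}-1$, spin $l$ in the $g$th term is

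$$(1+w\cos^2\gamma_g)\,\chi_g-w\cos\gamma_g\sin\gamma_g\,\chi_g^\perp .$$

This gives

$$\nu_l(Z_l)=\tfrac13\sum_g\cos^2\gamma_g\sin^2\gamma_g\;\operatorname{Im}w=\tfrac18\sin(2s/3).$$

By the choice of $b$, we have $\theta(h)=0$ and $|\theta(s)|\le ah$ for $0\le s\le h$. In particular, $\|Z_l-Y^k\|\le ah+2h/3\le1/4$.

At the end of the step, flag $l$ has returned to $e_0$. Thus $\widehat{\mathcal U}_l=\mathcal U_l$. For leaf $0$ the same is true because $\mathcal U_0=\mathbb C^3$.

(iv) *Inner vertices and truncation.* Let $\tau$ be an inner vertex with $\widehat{\mathcal U}_{\tau_i}=\mathcal U_{\tau_i}$ for all $i$. By (ii), $\mathcal G_\tau$ contains all $\xi_g$, and all its elements have every flag equal to $e_0$. Since $\nu_l(Y(t))=0$, we get $G_\tau F(Y(t))=\Omega Y(t)$. So $Z_\tau(t)=Y(t)$, and $\widehat{\mathcal U}_\tau=\mathcal U_\tau$ if $\tau<\bar\tau$. At the root, $\widehat Y^{k+1}=Y(t_{k+1})$.

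This tensor is not truncated. Indeed, if $\mathcal W_\tau=\mathcal U_\tau$, then $P_\tau$ dominates the partial trace of $\widehat Y^{k+1}(\widehat Y^{k+1})^*$ onto $\mathcal H_\tau$, because the tensor has norm one. Hence $R_{\tau_i}$ has range $\mathcal U_{\tau_i}$, and its nonzero eigenvalues are at least $3/16>\vartheta^2$. Induction from the root gives $\mathcal W_\tau=\mathcal U_\tau$ for all $\tau<\bar\tau$. Therefore $Y^k=Y(t_k)$ for all $k$.

(v) *The error.* The exact solution is $A(t)=\exp\big(ta\sum_lJ_l\big)Y(t)$, since all $\nu_l$ vanish on this curve. It has the same singular values as $Y(t)$, and

$$\|A(t)-Y(t)\|^2=2-2\cos^n(at).$$

By (5.1), for $t\le1$ the distance lies between $y/2$ and $y$, where $y=\frac t4\min(1,\sqrt n\,h)\le\frac14$. ∎

## 6. Lower bound for the truncation term

**Theorem 6.1 (Truncation term).** *Let $\bar\tau$ have height at least two, and let $0<q<1$. There are mode dimensions and constants $C,\vartheta_0>0$, all depending only on $\bar\tau$ and $q$, such that the following holds for $0<\vartheta\le\vartheta_0$.*

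*(a) There is a tensor $\widehat X$ of norm one with*

$$\|\Theta(\widehat X)-\widehat X\|\ge q\,\kappa^-\vartheta ,$$

*although $\widehat X$ is within $C\vartheta^2$ of a tensor with the same tree rank as $\Theta(\widehat X)$.*

*(b) For every $h>0$ there are a smooth function $F=F(t)$ with $\|F(t)\|\le C\vartheta^2/h$, and a starting tensor $Y^0=A^0$ of norm at most one, such that*

$$\|Y^k-A(t_k)\|\ge q\,x\,(1-x^2/4)\qquad\text{whenever } x:=\kappa^-k\vartheta\le1 .$$

By (3.2), part (a) shows that Theorem 3.1 is sharp on binary trees up to an additive $\sqrt2$ in the constant. It also shows that the truncation is not quasi-optimal with any constant.

In part (b), assumptions 1–3 hold with $L=\delta=0$ and $B=\varepsilon=C\vartheta^2/h$. After about $1/(\kappa^-\vartheta)$ steps the error is of order one, while the exact solution has moved by only $O(\vartheta)$.

*Proof.* Fix an integer $M$ with $M/(M+1)>q$, and put $\eta=\frac M{M+1}\vartheta$. The constants in $O(\cdot)$ depend only on $\bar\tau$ and $M$.

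(i) *Construction.* Call a vertex *deep* if it is neither the root nor a child of the root. A *label* is a pair $\lambda=(\rho,j)$ with $\rho$ deep and $1\le j\le M$. Each $\mathcal H_l$ has an orthonormal basis consisting of $u$, $v$ and one vector $e_\lambda$ for every label.

Let $u_\tau$ be the product of the vectors $u$ over the leaves of $\tau$. Put $\beta_{\tau_i}=(1+\kappa_{\tau_i})/\kappa_\tau$, so that $\sum_i\beta_{\tau_i}^2=1$. Define unit vectors by

$$z_l=v,\qquad z_\tau=\sum_i\beta_{\tau_i}\,z_{\tau_i}\otimes\bigotimes_{j\ne i}u_{\tau_j},\qquad p_\tau(\phi)=\cos\phi\,u_\tau+\sin\phi\,z_\tau .$$

Set $s_\tau=0$ for the children of the root, and $s_{\tau_i}=\beta_{\tau_i}s_\tau+1$ for deep $\tau_i$. Then $s_{\tau_i}+\kappa_{\tau_i}=\beta_{\tau_i}(s_\tau+\kappa_\tau)$. By induction, the sum of $s_l^2$ over the leaves of any $\tau<\bar\tau$ equals $(s_\tau+\kappa_\tau)^2$. In particular,

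$$\sum_ls_l^2=(\kappa^-)^2 .\tag{6.1}$$

For deep $\rho$ let $\psi_\rho=\eta(s_\rho+1/M)$ and $a_\rho=p_\rho(\psi_\rho)$. For $\lambda=(\rho,j)$ let $x^\lambda$ be the product of $a_\rho$ with the vector $e_\lambda$ at every leaf outside $\rho$. We take

$$\widehat X=\alpha\,u_{\bar\tau}+2\vartheta\sum_\lambda x^\lambda ,$$

where $\alpha=1-O(\vartheta^2)$ makes the norm equal to one.

We say that $\lambda=(\rho,j)$ is *visible* at $\tau$ if $\tau\not\le\rho$. In this case $x^\lambda=x_\tau^\lambda\otimes x_{\tau'}^\lambda$ with unit vectors in $\mathcal H_\tau$ and $\mathcal H'_\tau$, and $x_\tau^\lambda$ contains a factor $e_\lambda$. The vectors $x_\tau^\lambda$ are therefore orthonormal, and they are orthogonal to all tensors built from $u$ and $v$. We also use the following fact:

$$\text{for }\tau<\bar\tau\text{ and deep }\rho,\text{ some leaf lies outside both }\tau\text{ and }\rho.\tag{6.2}$$

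If $\tau$ and $\rho$ belong to the same direct subtree of $\bar\tau$, take a leaf of another one. Otherwise take a leaf outside $\rho$ in the direct subtree that contains $\rho$.

(ii) *The selected subspaces.* We claim that for $\tau<\bar\tau$,

$$\mathcal W_\tau=\operatorname{span}\{p_\tau(\phi_\tau),\ x_\tau^\lambda:\lambda\text{ visible at }\tau\},\qquad\phi_\tau=\eta s_\tau+O(\vartheta^2).\tag{6.3}$$

At a child of the root every label is visible. By (6.2), the definition of $\widehat X$ is then a singular value decomposition with singular values $\alpha$ and $2\vartheta$. Nothing is discarded, and (6.3) holds with $\phi_\tau=0$.

Suppose that (6.3) holds for $\tau$, and let $\rho$ be a child of $\tau$. The labels visible at $\tau$ are those visible at $\rho$ together with the $M$ labels $(\rho,j)$. Each $x_\tau^\lambda$ is a product over the children of $\tau$. Thus $R_\rho$ is the sum of the projection onto the span of the $x^\lambda_\rho$ with $\lambda$ visible at $\rho$, and of an operator on $\operatorname{span}\{u_\rho,z_\rho\}$.

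The latter is the partial trace of $p_\tau p_\tau^*$ plus $Ma_\rho a_\rho^*$. With $\beta=\beta_\rho$, $\phi=\phi_\tau$ and $\psi=\psi_\rho$, its matrix is

$$\begin{pmatrix}1-\beta^2\sin^2\phi&\beta\sin\phi\cos\phi\\ \beta\sin\phi\cos\phi&\beta^2\sin^2\phi\end{pmatrix}+M\begin{pmatrix}\cos^2\psi&\sin\psi\cos\psi\\ \sin\psi\cos\psi&\sin^2\psi\end{pmatrix}.$$

Write $s=s_\rho$. Since $\beta\phi=\eta(s-1)+O(\vartheta^2)$, this matrix equals

$$\begin{pmatrix}M+1+O(\vartheta^2)&(M+1)s\eta+O(\vartheta^2)\\ (M+1)s\eta+O(\vartheta^2)&\big((M+1)s^2+1+\frac1M\big)\eta^2+O(\vartheta^3)\end{pmatrix}.$$

The larger eigenvalue is $M+1+O(\vartheta^2)$, with eigenvector $p_\rho(\phi_\rho)$ and $\phi_\rho=\eta s+O(\vartheta^2)$. From the determinant, the smaller eigenvalue is

$$(1+1/M)\,\eta^2+O(\vartheta^3)=\tfrac M{M+1}\vartheta^2+O(\vartheta^3).$$

For small $\vartheta$ it is discarded, and all other nonzero eigenvalues are retained. This proves (6.3).

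(iii) *The output.* The projections $P_\tau$ at which $\lambda=(\rho,j)$ is visible fix $x^\lambda$, and they may be applied first. The remaining ones act on $a_\rho$ as projections onto $p_\tau(\phi_\tau)$. Because they include the leaves of $\rho$, they produce a real multiple $\gamma_\rho$ of $\bigotimes_{l\le\rho}p_l(\phi_l)$.

Each of these projections moves the current vector by $O(\vartheta)$, and so lowers its squared norm by $O(\vartheta^2)$. Hence $\gamma_\rho=1-O(\vartheta^2)$. In the same way, $u_{\bar\tau}$ is mapped to $\gamma_0\bigotimes_lp_l(\phi_l)$ with $\gamma_0=1-O(\vartheta^2)$.

Let $S=\bigotimes_lS_l$, where $S_l$ rotates the plane of $u,v$ by $\phi_l$ and fixes all $e_\lambda$. Let $y^\lambda$ be obtained from $x^\lambda$ by replacing $a_\rho$ with $u_\rho$. We have shown that

$$\Theta(\widehat X)=SY^0,\qquad Y^0:=\alpha\gamma_0\,u_{\bar\tau}+2\vartheta\sum_{\lambda=(\rho,j)}\gamma_\rho\,y^\lambda,\qquad\|\widehat X-Y^0\|=O(\vartheta^2).\tag{6.4}$$

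In particular, $\|Y^0\|\le1$, and $Y^0$ has the tree rank of $\Theta(\widehat X)$.

(iv) *A rank-augmenting step from $Y^0$ produces $\widehat X$.* For $\tau<\bar\tau$ write $y^\lambda=y^\lambda_\tau\otimes y_{\tau'}^\lambda$ and $u_{\bar\tau}=u_\tau\otimes u_{\tau'}$. Then

$$Y^0=u_\tau\otimes y'+2\vartheta\sum_{\lambda\text{ visible}}\gamma_\rho\,y_\tau^\lambda\otimes y_{\tau'}^\lambda,\qquad y'=\alpha\gamma_0\,u_{\tau'}+2\vartheta\sum_{\lambda\text{ not visible}}\gamma_\rho\,y_{\tau'}^\lambda .$$

By (6.2), the factors in this decomposition are orthogonal on each side. So $u_\tau\in\mathcal U_\tau$, and $\mathcal V_\tau$ is spanned by $y'$ and the $y_{\tau'}^\lambda$ with $\lambda$ visible. Also $\dim\mathcal U_\tau=\dim\mathcal W_\tau$, so the truncation returns a representation of full tree rank.

Let $F$ be independent of $Y$, with integral $\widehat X-Y^0$ over the step. Then $Z_\tau(t_1)=G_\tau\widehat X$. Let $\mathcal Z_\tau$ be the span of $u_\tau$, of the $x_\tau^\lambda$ with $\lambda$ visible, and, if $\tau$ is deep, of $z_\tau$. By construction, $\widehat X\in\mathcal Z_\tau\otimes\mathcal H_\tau'$.

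We show $\mathcal Z_\tau\subset\widehat{\mathcal U}_\tau$ by induction from the leaves. If this holds for the children of $\tau$, or if $\tau$ is a leaf, then $G_\tau\widehat X$ is the projection of $\widehat X$ onto $\mathcal H_\tau\otimes\mathcal V_\tau$. Hence $\widehat{\mathcal U}_\tau$ contains the contraction of $\widehat X$ with every vector of $\mathcal V_\tau$. By (6.2), different labels do not interact in these contractions.

- For visible $\lambda$, contraction with $y^\lambda_{\tau'}$ gives $x^\lambda_\tau$ times $2\vartheta$ or $2\vartheta\cos\psi_\rho$.
- Contraction with $y'$ gives a multiple of $u_\tau$ plus
$$4\vartheta^2\sum_{\lambda\text{ not visible}}\gamma_\rho\sin\psi_\rho\prod_{\tau\le\sigma<\rho}\beta_\sigma\cdot z_\tau .$$
All terms of the sum are positive. If $\tau$ is deep, the sum contains the labels $(\tau,j)$.

This proves $\mathcal Z_\tau\subset\widehat{\mathcal U}_\tau$. It follows that $\widehat Y^1=G_{\bar\tau}\widehat X=\widehat X$, and so $Y^1=SY^0$.

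(v) *Repetition.* Choose a smooth function $g$ with compact support in $(0,1)$ and integral one. Set

$$F(t)=h^{-1}g(t/h-k)\,S^k(\widehat X-Y^0)\qquad(t_k\le t\le t_{k+1}).$$

By (6.4), $\|F(t)\|=O(\vartheta^2)/h$ and $\|A(t_k)-Y^0\|\le k\,O(\vartheta^2)$. The integrator commutes with tensor products of unitary maps on the leaves. Therefore $Y^k=S^kY^0$.

Let $x=\kappa^-k\vartheta\le1$. By (6.1) and (6.3),

$$y:=k\Big(\sum_l\phi_l^2\Big)^{1/2}=\Big(\frac M{M+1}+O(\vartheta)\Big)x\le x .$$

The terms of $Y^0$ with a label remain orthogonal to the term without a label. Hence (5.1) gives

$$\|S^kY^0-Y^0\|\ge\alpha\gamma_0\,\|S^ku_{\bar\tau}-u_{\bar\tau}\|\ge\Big(\frac M{M+1}-O(\vartheta)\Big)\,x\,(1-x^2/4).$$

Since $k\vartheta^2=x\,O(\vartheta)$, part (b) follows for small $\vartheta$. The case $k=1$, together with (6.4), gives part (a). ∎

## 7. Optimality of the constants

**Corollary 7.1.** *Fix a tree with $d\ge3$ leaves. Consider all problems, of arbitrary mode dimensions, that satisfy assumptions 1–3 with $L=B=1$ and $\|Y^0\|\le1$. Then (1.2) holds for $t_k\le1$ with*

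$$c_0=c_1=e,\qquad c_2=e\sqrt{3d/2},\qquad c_3=2e\kappa .$$

*Conversely, suppose that (1.2) holds on this class for $t_k\le1$ whenever $\delta,\varepsilon,h$ and $\vartheta/h$ are sufficiently small. Then, whatever the other constants are,*

$$c_2\ge c\sqrt d\qquad\text{and}\qquad c_3\ge\kappa^- ,$$

*with the constant $c$ of Theorem 5.1. On binary trees, $\kappa^-\ge\max(\kappa-\sqrt2,\kappa/2)$.*

*Proof.* The first statement is Theorem 4.1. For $c_2$, apply Theorem 5.1 with $h=1/k$ and $k$ large, and let $\vartheta\to0$.

For $c_3$, we may assume that the height is at least two, since otherwise $\kappa^-=0$. Apply Theorem 6.1(b) with $h=1/k$ and $\vartheta=h^{3/2}$. Then $\varepsilon=O(h^2)$, $\vartheta/h=h^{1/2}$ and $x=\kappa^-h^{1/2}$. Dividing (1.2) by $h^{1/2}$ and letting $h\to0$ gives $c_3\ge q\kappa^-$ for every $q<1$. ∎

**Scope of the lower bounds.** Theorem 5.1 excludes a bound with $h^p$, $p>1$, in place of $h$ and with constants that depend only on $L$, $B$, the final time and the tree. Its right-hand side is nonlinear and depends on $h$, so it does not contradict the second order observed in [5] for a fixed Schrödinger equation. For a root with many children, the gap between $\kappa^-$ and $\kappa$ can be large. In particular, we prove no lower bound on $c_3$ for Tucker tensors.

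**Avoiding the two losses.** Each loss comes from one ingredient of the algorithm.

Suppose that $F(t,Z_\tau)$ is replaced by $F(t,Y^0)$ in (2.2) for $\tau<\bar\tau$. For autonomous $F$ this is an explicit Euler step, as used for matrices in [16]. Then $D_\tau f=0$ in the proof of Theorem 4.1, and $\sqrt{3d/2}$ can be replaced by $1$. Solving the basis equations exactly thus worsens the worst-case coefficient of $h$ by a factor of order $\sqrt d$.

Suppose instead that each $P_\tau$ is computed from the SVD of the matricization of $\widehat X$ itself. The inequality $\|x-P_1\cdots P_Jx\|^2\le\sum_j\|x-P_jx\|^2$ for orthogonal projections [11] then replaces $\mu\kappa$ by $\sqrt{2d-2}$ in Theorem 4.1, on every tree.

## References

[1] Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Phys. Rev. D*, 21:2235–2240, 1980.

[2] G. Ceruti, L. Einkemmer, J. Kusch, and C. Lubich. A robust second-order low-rank BUG integrator based on the midpoint rule. *BIT Numer. Math.*, 64:30, 2024.

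[3] G. Ceruti, J. Kusch, and C. Lubich. A rank-adaptive robust integrator for dynamical low-rank approximation. *BIT Numer. Math.*, 62:1149–1174, 2022.

[4] G. Ceruti, J. Kusch, C. Lubich, and D. Sulz. A parallel Basis Update and Galerkin integrator for tree tensor networks. arXiv:2412.00858, 2024.

[5] G. Ceruti, C. Lubich, and D. Sulz. Rank-adaptive time integration of tree tensor networks. *SIAM J. Numer. Anal.*, 61:194–222, 2023. arXiv:2201.10291.

[6] G. Ceruti, C. Lubich, and H. Walach. Time integration of tree tensor networks. *SIAM J. Numer. Anal.*, 59:289–313, 2021.

[7] G. Evenbly. A practical guide to the numerical implementation of tensor networks I: Contractions, decompositions and gauge freedom. arXiv:2202.02138, 2022.

[8] M. Fahrbach and M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.

[9] A. Falcó, W. Hackbusch, and A. Nouy. Geometric structures in tensor representations (final release). arXiv:1505.03027, 2015.

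[10] M. Fröhlich, R. M. Milbradt, M. Eigel, A. Sander, R. Wille, and C. B. Mendl. Basis-update and Galerkin time integration in canonical matrix-product-state form. arXiv:2608.16994, 2026.

[11] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.*, 31:2029–2054, 2010.

[12] W. Hackbusch. *Tensor Spaces and Numerical Tensor Calculus*. Springer, Cham, second edition, 2019.

[13] E. Kieri, C. Lubich, and H. Walach. Discretized dynamical low-rank approximation in the presence of small singular values. *SIAM J. Numer. Anal.*, 54:1020–1038, 2016.

[14] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22:77–108, 1934.

[15] J. Kusch and D. Sulz. Robust second-order time integration of tree tensor networks. arXiv:2610.11747, 2026.

[16] F. Nobile and S. Riffaud. High-order BUG dynamical low-rank integrators based on explicit Runge–Kutta methods. *J. Sci. Comput.*, 107:102, 2026.

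[17] A. Uschmajew and B. Vandereycken. The geometry of algorithms using hierarchical tensors. *Linear Algebra Appl.*, 439:133–166, 2013.

[18] S. Zhang. A counterexample to robust second-order convergence of the Strang projector-splitting integrator. arXiv:2608.12893, 2026.

[19] Y. Zhang and E. Solomonik. On stability of tensor networks and canonical forms. arXiv:2001.01191, 2020.

## Appendix A. A Lipschitz estimate independent of the dimension

We use the notation of Section 5. The operator $\sum_lJ_l$ has norm $n$, but tensors in $\mathcal N$ have few flags equal to $e_1$ on average. The first step of the proof is the standard estimate for creation and annihilation operators.

**Lemma A.1.** *The function $\widetilde F$ is bounded and Lipschitz on $\mathcal N$, with constants independent of $n$ and $h$.*

*Proof.* Decompose $Z=\sum_SZ_S$ orthogonally, where $S\subset\{1,\dots,n\}$ is the set of flags equal to $e_1$. Put

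$$\|Z\|_*^2=\sum_S(1+|S|)\,\|Z_S\|^2 .$$

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$.

(i) *We have $\|\sum_l\beta_lJ_lZ\|\le2|\beta|\,\|Z\|_*$ for $\beta\in\mathbb R^n$.* Write $J_l=J_l^+-J_l^-$ with $J_l^+=e_1e_0^*$ and $J_l^-=e_0e_1^*$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_l\beta_lJ_l^+Z\Big\|^2\le\sum_S|S|\sum_{l\in S}\beta_l^2\|Z_{S\setminus l}\|^2,\qquad \Big\|\sum_l\beta_lJ_l^-Z\Big\|^2\le|\beta|^2\sum_S\sum_{l\notin S}\|Z_{S\cup l}\|^2 .$$

Both right-hand sides are at most $|\beta|^2\|Z\|_*^2$.

(ii) *For $Y,Y'\in\mathcal N$, we have $\|Y\|_*\le C$ and $\|Y-Y'\|_*\le C\|Y-Y'\|$ with an absolute constant $C$.* Let $\|Y-Y(t)\|\le1/3$ and $K=Y_\emptyset$. Then $\|K-Y(t)\|\le1/3$. For $l\ge1$, the $l$th matricization of $K$ therefore has two singular values that are at least $1/\sqrt2-1/3>1/3$.

It follows that $\mathcal U_l(Y)$ projects onto all of $\mathbb C^2\otimes e_0$. Since its dimension is at most two, it is the graph of a linear map $N_l:\mathbb C^2\otimes e_0\to\mathbb C^2\otimes e_1$. Thus

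$$Y=\Phi(N,K):=\sum_S\Big(\prod_{l\in S}N_l\Big)K .$$

Put $|N|^2=\sum_l\|N_l\|_2^2$. From $\|N_l\|_2\le3\|N_lK\|=3\|Y_{\{l\}}\|$ we obtain $|N|\le1$.

For a second tensor $Y'=\Phi(N',K')$ in $\mathcal N$, we have $\|K-K'\|\le\|Y-Y'\|$ and

$$(N_l-N_l')K=(Y-Y')_{\{l\}}-N_l'(K-K').$$

Hence $|N-N'|\le6\|Y-Y'\|$.

On the convex set $|N|\le1$ we have $\sum_{|S|=j}\prod_{l\in S}\|N_l\|_2^2\le1/j!$. Using the Cauchy–Schwarz inequality as in (i) for the derivative, we find

$$\|\Phi(N,K)\|_*^2\le\sum_{j\ge0}\frac{j+1}{j!}\,\|K\|^2=2e\,\|K\|^2,$$

$$\|\partial_N\Phi(N,K)[\dot N]\|_*^2\le\sum_{j\ge0}\frac{(j+2)(j+1)}{j!}\,|\dot N|^2\|K\|^2=7e\,|\dot N|^2\|K\|^2 .$$

Since $\Phi$ is linear in $K$ and $\|K\|\le4/3$, claim (ii) follows.

(iii) *The coefficients.* The ranges of the $\Gamma_l$ are mutually orthogonal. For $\nu=(\nu_1,\dots,\nu_n)$ this gives

$$|\nu(Y)|\le\|Y\|^2,\qquad|\nu(Y)-\nu(Y')|\le(\|Y\|+\|Y'\|)\,\|Y-Y'\| .$$

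Since $a\sqrt n\le1/4$ and $b\le8$, the vector $\beta(Y)=(a-b\,\nu_l(Y))_l$ is bounded and Lipschitz on $\mathcal N$ with absolute constants. By (i),

$$\|\widetilde F(Y)\|\le\|Y\|+2|\beta(Y)|\,\|Y\|_*$$

and

$$\|\widetilde F(Y)-\widetilde F(Y')\|\le\|Y-Y'\|+2|\beta(Y)-\beta(Y')|\,\|Y\|_*+2|\beta(Y')|\,\|Y-Y'\|_* .$$

Together with (ii), this proves the lemma. ∎
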